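# Point tracking in a crowd: the low-degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Can a tracker handle denser scenes by assigning all points jointly than by seeking one trajectory at a time? We answer this question for low-degree polynomial trackers, a standard proxy for efficient algorithms. In our model, each periodic planar image holds $N$ points on average, and no detection is missing. Trajectories are independent, with uniform initial velocities and accelerations uniform in a disc of radius $\delta$. The number of frames lies between a large multiple of $\log N$ and a small power of $N$. The proportion of spurious points may vanish like a small negative power of $N$.

We prove that, for low-degree trackers, the other trajectories are as harmful as pure noise. The threshold for $\alpha=N\pi\delta^2$ is exactly the critical density $\alpha_*\in[1,\pi^2/6]$ of a single trajectory in noise. Below it, dynamic programming attains recall tending to 1 with inverse polylogarithmic precision. Above it, all trackers of degree up to a small power of $N$ have polynomially small correlation with the true links. Yet when the spurious proportion vanishes, unrestricted computation attains constant precision and recall for every $\alpha<e$.

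**Keywords** point tracking · data association · a-contrario detection · low-degree polynomials

## 1 Introduction

Point tracking consists in linking unlabelled detections across a sequence of images. Joint methods, such as the Multiple Hypothesis Tracker (Reid, 1979) and ROADS (Veenman et al, 2003), make trajectories compete for the points. The a-contrario method of Primet and Moisan (2012) extracts one trajectory at a time, and rates it as if all other points were noise. It requires $\alpha=N\pi\delta^2<1$, where $N$ is the number of points per image and $\delta$ bounds the acceleration.

Primet and Moisan suggested that this bound gives the order of magnitude accessible to any method. They also reported, with surprise, that their greedy extraction matched ROADS on dense scenes made only of real trajectories. Joint assignment should be at its best on such scenes, since the points of a false trajectory are all needed by true ones. We study whether this advantage exists, and whether it can be exploited efficiently.

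### 1.1 Related work

Limits for detecting a single path in noise were established by Arias-Castro et al (2008). Tracking a single target is closely related to directed polymers (McCulloch and Nahum, 2026), whose phase transition was shown to be sharp by Junk and Lacoin (2024).

With many targets, tracking becomes a planted matching problem (Chertkov et al, 2010). Geometric versions have been analyzed for two images (Kunisky and Niles-Weed, 2022) and for several high-dimensional views (Wee et al, 2026). Closest to our question is the planted matching in a random $k$-partite hypergraph with independent edges. Adomaityte et al (2022) predicted a statistical-computational gap there by the cavity method. Villani and Yang (2026) located the exact recovery threshold near mean degree $e^{k-1}$, gave efficient algorithms at much smaller degrees, and conjectured hardness in between. Their factor $e$ per frame reappears in Section 4. Their conjecture concerns fixed $k$ and a different model, and we do not settle it.

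Low-degree lower bounds for estimation are due to Schramm and Wein (2022). Sohn and Wein (2025) made them sharp by building dual certificates in the hidden independent variables, a strategy that we follow. Later developments include permutation priors in Gaussian noise (Even et al, 2025) and conditioning (Fu and Sohn, 2026). The new difficulty here is that the independent noise may be negligible. Nearly all confusing points belong to the signal, and an unrestricted method can take advantage of this.

### 1.2 Joint association versus one trajectory at a time

Our main result, Theorem 1, is a non-asymptotic inequality. It bounds the performance of every low-degree tracker in a crowd by that of the optimal test for one trajectory in pure noise. The loss is polynomial in the degree, the number of frames, the inverse spurious proportion and $\alpha+1/\alpha$. Theorem 2 deduces the exact low-degree threshold. To our knowledge, no such threshold was known for multi-frame tracking of smooth trajectories.

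These are unconditional statements about polynomials. As usual in this framework, they are evidence, and not proof, that all polynomial-time algorithms fail.

Section 2 treats one trajectory in noise. Section 3 treats crowds and contains the main argument. Section 4 shows that unrestricted methods go strictly further, so that the obstruction is computational. We conclude in Section 5.

## 2 One trajectory in noise

### 2.1 Model

The image domain is the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. There are $K\ge3$ frames, and we assume $\delta K^2\le 1/10$. Let $\Omega=\{1,\dots,K\}\times\mathbb T$, and let $m$ be $N$ times the area measure on $\Omega$. *Pure noise* is the Poisson process $\Pi$ with intensity $m$. Point configurations are finite multisets, written additively.

We often use the Mecke formula. For a Poisson process $\omega$ with intensity $\mu$, summing over tuples of distinct points,
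$$\mathbb E\sum f(\xi_1,\dots,\xi_n;\,\omega-\xi_1-\dots-\xi_n)=\int\mathbb E f(\xi_1,\dots,\xi_n;\omega)\,d\mu^n .$$

**Definition 1 (Smooth trajectory)** *A trajectory $\tau=(\tau_1,\dots,\tau_K)$ has law $\nu$ if $\tau_1,\tau_2$ are uniform in $\mathbb T$, the accelerations $\tau_{t+1}-2\tau_t+\tau_{t-1}$ are uniform in the disc of radius $\delta$, and all these variables are independent. We identify $\tau$ with its $K$ points in $\Omega$.*

A *link* is a pair of points in consecutive frames, and a *line* is a sequence $s\mapsto x+sv$. We use four elementary facts.

- **(P1)** Each link of $\tau$ is uniform and independent of the accelerations. Hence any two positions of $\tau$ are independent and uniform.
- **(P2)** At $d$ frames from one of its links, $\tau$ is within $\delta d(d+1)/2$ of the line through that link.
- **(P3)** Given the positions up to a frame $s\ge2$, the density of $\tau_{s+d}$ is at most $1/(\pi\delta^2d^2)$. Indeed, $\tau_{s+d}$ contains an independent acceleration multiplied by $d$.
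- **(P4)** Translating every frame $s$ by $x+sv$ preserves $m$ and the accelerations.

### 2.2 Counting continuations

Fix a link $\lambda$ between frames $t$ and $t+1$. Count the ways to continue $\lambda$ through data points of the next $n$ frames with accelerations at most $\delta$, and let $Z_n(\lambda)$ be this number divided by $\alpha^n$. Similarly, let $Z(\lambda)$ be the number of completions to all $K$ frames, divided by $\alpha^{K-2}$. It is the product of a forward and a backward factor.

Write $\mathbb P_0$ when the data are $\Pi$. Write $\mathbb P_1$ when they are $\Pi+\sigma$, where $\sigma$ is the rest of an independent trajectory through $\lambda$. By the Mecke formula, $Z=d\mathbb P_1/d\mathbb P_0$, and $Z_n$ is the likelihood ratio of the $n$ frames concerned.

**Definition 2 (Quality in noise)** *We set*
$$\beta=\max_t\ \mathbb E_1\min(Z/N,1)=\max_t\Big(\tfrac1N\,\mathbb E_0\big[Z^2\mathbf 1_{Z\le N}\big]+\mathbb P_1(Z>N)\Big).\tag{1}$$

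A link with prior odds $1:N$ has posterior probability $Z/(Z+N)$. Up to a factor 2, $\beta$ is thus the mean posterior probability of a true link. Jensen's inequality for $z^2/(z+N)$ gives $\beta\ge1/(N+1)$.

### 2.3 The critical density

By (P2), (P4) and scaling, $Z_n$ has the same law as in the plane with $\delta=1$ and intensity $\alpha/\pi$. There it is defined for all $n$, and we set
$$\alpha_*=\sup\{\alpha:\ \mathbb E_0\sqrt{Z_n}\ \text{decays exponentially in }n\}.$$

The next proposition adapts known polymer arguments: the second moment (Bolthausen, 1989), fractional moments (Comets and Vargas, 2006), and the search for one exceptional stretch (Junk and Lacoin, 2024).

**Proposition 1 (Dichotomy in noise)** *One has $1\le\alpha_*\le\pi^2/6$. If $\alpha<\alpha_*$, then $\mathbb E_0\sqrt{Z_n}$ decays exponentially. If $\alpha>\alpha_*$, then for every sufficiently large integer $u$,*
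$$\mathbb P_1(Z_n>u^{75})\le1/u\qquad\text{for all }n\le u.\tag{2}$$

*Proof* — The quantity $\mathbb E_0\sqrt{Z_n}$ is a Hellinger affinity, so adding independent noise cannot decrease it. It is therefore nondecreasing in $\alpha$, which proves the second claim. Also $\mathbb E_0\sqrt{Z_n}\le\mathbb P_0(Z_n>0)^{1/2}\le\alpha^{n/2}$, so $\alpha_*\ge1$.

To bound $\mathbb E_0Z_n^2=\mathbb E_1Z_n$, sort the continuations by the steps $s_1<\dots<s_k$ at which they use the true point. By the Mecke formula and (P3), each choice contributes at most $\prod_i\alpha^{-1}(s_i-s_{i-1})^{-2}$, where $s_0=0$. Hence $\mathbb E_0Z_n^2\le\sum_k(\pi^2/(6\alpha))^k$. Hölder's inequality gives $\mathbb E_0\sqrt{Z_n}\ge(\mathbb E_0Z_n^2)^{-1/2}$, so $\alpha_*\le\pi^2/6$.

Suppose now that (2) fails for some $n\le u$, and put $L=nu^2$. Up to step $L$, all continuations stay within $u^6$ of the initial line. Let $M_k$ count the links ending at step $k$ in this neighborhood, with $M_0=1$. With constants depending on $\alpha$, we have $\mathbb E_0M_k\le Cu^{24}$ and $\mathbb E_0M_k^2\le Cu^{48}$.

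Let $A$ be the event that $Z_n(\lambda')>u^{75}$ for some link $\lambda'$ counted by some $M_{jn}$, $0\le j<u^2$. Markov's inequality gives $\mathbb P_0(A)\le Cu^{-49}$. Under $\mathbb P_1$, the values of $Z_n$ at the $u^2$ true links concerned are i.i.d. by (P4). Hence $\mathbb P_1(A^c)\le e^{-u}$.

Split $Z_L=\sum_{\lambda'}Z_{L,\lambda'}$ according to the last link. By Cauchy–Schwarz,
$$\theta:=\mathbb E_0\sum_{\lambda'}\sqrt{Z_{L,\lambda'}}\le\mathbb E_0\sqrt{M_LZ_L}\le\big(\mathbb E_0M_L^2\;\mathbb P_0(A)\big)^{1/4}+\big(\mathbb E_0M_L\;\mathbb P_1(A^c)\big)^{1/2}.$$
Thus $\theta<1$ if $u$ is large. Subadditivity of the square root and independence of the frames give $\mathbb E_0\sqrt{Z_{L+k}}\le\theta\,\mathbb E_0\sqrt{Z_k}$. The decay is then exponential, so $\alpha\le\alpha_*$. □

## 3 Trajectories in a crowd

### 3.1 Low-degree trackers

**Definition 3 (Crowd)** *Let $0<\eta\le1/2$. An object is either a trajectory or a single spurious point. The scene $\omega$ is a Poisson process of objects with intensity $\mu=(1-\eta)N\nu+\eta m$. The data $Y$ are the points of these objects, without labels.*

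Each frame of $Y$, taken alone, is pure noise. A link of $Y$ is *true* if its two points belong to the same trajectory.

Fix two consecutive frames. A *score* $F$ gives each link $\lambda$ of $Y$ between these frames a real value $F_\lambda(Y-\lambda)$. Its *quality* is
$$Q(F)=\frac{\big(\mathbb E\sum_{\lambda\text{ true}}F_\lambda\big)^2}{(1-\eta)N\cdot\mathbb E\sum_\lambda F_\lambda^2}\in[0,1].$$
For a score with values in $\{0,1\}$, this is precision times recall for the correct-links criterion of Primet and Moisan, computed from expected counts. In general, $1-Q(F)$ is the normalized mean squared error of the best multiple of $F$. A constant score has quality of order $1/N$.

**Definition 4 (Degree)** *A function of configurations has degree at most $D$ if it equals $\sum_{S\subset Y,\,|S|\le D}f(S)$ with $f$ bounded and measurable. We denote this space by $\mathcal P$. A score has degree at most $D$ if every $F_\lambda$ belongs to $\mathcal P$.*

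This is the analogue of coordinate degree (Hopkins, 2018). Each term may depend arbitrarily on $D$ detections located anywhere in the sequence.

**Theorem 1 (A crowd is as harmful as noise)** *There is an absolute constant $C$ such that every score of degree at most $D\ge1$ satisfies*
$$Q(F)\le\Lambda^C\beta,\qquad\text{where }\Lambda=2DK(\alpha+1/\alpha)/\eta .$$

**Theorem 2 (Low-degree threshold)** *There is an absolute constant $c_0>0$ with the following property. Fix $\alpha$ and let $N\to\infty$, with $K/\log N\to\infty$, $K\le N^{c_0}$ and $N^{-c_0}\le\eta\le1/2$. Consider the links between frames $\lfloor K/2\rfloor$ and $\lfloor K/2\rfloor+1$.*

*(a) If $\alpha>\alpha_*$, then for large $N$ every score of degree at most $N^{c_0}$ has quality at most $N^{-c_0}$.*

*(b) If $\alpha<\alpha_*$, a dynamic programming rule has recall $1-o(1)$ and precision at least $c(\log N)^{-10}$, where $c=c(\alpha)>0$. A score of degree $O((\log N)^{20})$ has asymptotically the same quality.*

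To prove Theorem 1, we express the insertion of extra *points* through insertions of whole *objects*, whose effect is controlled by the Poisson structure of $\omega$. Inserting a trajectory to obtain one of its points brings $K-1$ unwanted points. These must be cancelled by further trajectories, and so on. On functions of bounded degree this process stops, and we shall see that its successive corrections are small.

In Sections 3.2–3.5, $C$ denotes absolute constants. Since $Q\le1$, we may assume $\beta\le\Lambda^{-C_1}$, where the absolute constant $C_1$ is chosen last. Then $N+1\ge\Lambda^{C_1}$.

### 3.2 Shift operators

For a configuration $\sigma$, let $z_\sigma F(Y)=F(Y+\sigma)$. Write $\partial_x=z_x-1$ for a point and $\nabla_\xi=z_\xi-1$ for an object. These operators commute. Each difference lowers the degree, so a product of $D+1$ differences vanishes on $\mathcal P$.

We use the Fock space identity (Last and Penrose, 2011, Theorem 1.1). For square-integrable functions $\Phi,\Psi$ of a Poisson process with intensity $\mu$,
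$$\mathbb E\,\Phi\Psi=\sum_{n\ge0}\frac1{n!}\int\mathbb E[\nabla_{\xi_1}\cdots\nabla_{\xi_n}\Phi]\;\mathbb E[\nabla_{\xi_1}\cdots\nabla_{\xi_n}\Psi]\,d\mu^n.\tag{3}$$
For a function $h$ of $n$ variables, put $[h]^2=n!\,\|\mathrm{Sym}\,h\|_2^2$, where Sym denotes symmetrization. Put also $\|F\|^2=\mathbb EF(Y)^2$. Applied to $\omega$, (3) gives
$$\Big|\int h\;\mathbb E[\nabla_{\xi_1}\cdots\nabla_{\xi_n}F(Y)]\,d\mu^n\Big|\le[h]\,\|F\|.\tag{4}$$

To a bounded function $g$ of configurations we associate kernels and an operator on $\mathcal P$:
$$g_n(y_1,\dots,y_n)=\frac{\mathbb E\,\partial_{y_1}\cdots\partial_{y_n}g(\Pi)}{n!},\qquad\widehat g=\sum_{n=0}^D\int g_n\,\partial_{y_1}\cdots\partial_{y_n}\,dm^n .$$
If $g$ depends only on the points in a region, its kernels are supported there. Applied to $\Pi$, (3) gives
$$\sum_n n!\|g_n\|_2^2=\mathbb Eg(\Pi)^2,\qquad \mathbb E[g(\Pi)z_\Pi]=\widehat g\;\mathbb Ez_\Pi.\tag{5}$$

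Suppose that $\sigma$ is independent of $\Pi$, that $\Pi+\sigma$ has density $Z$ with respect to $\Pi$, and that $g=\mathbf 1_{Z\le N}$. Then $\mathbb E[g(\Pi+\sigma)z_{\Pi+\sigma}]=\mathbb E[(gZ)(\Pi)z_\Pi]$. The operator $\mathbb Ez_\Pi$ is the identity plus a nilpotent operator, so it can be cancelled. We obtain
$$\mathbb E_\sigma\big[z_\sigma\,\widehat{g(\cdot+\sigma)}\big]=\widehat{gZ}.\tag{6}$$
Although derived from pure noise, (6) is an identity of operators. It can therefore be applied in the crowd.

### 3.3 Exchanging a point for an object

Divide the torus of velocities into $q^2$ equal square cells, where $q=\lceil1/\delta\rceil$, and name each cell by its center. The velocity of $\tau$ at frame $t$ is $\tau_{t+1}-\tau_t$, or $\tau_K-\tau_{K-1}$ if $t=K$.

Let $x$ be a point of frame $t$. Let $\nu_{x,v}$ be the law of a trajectory $\tau$ through $x$ whose velocity at $t$ lies in the cell $v$, and let $\sigma$ consist of its other points. The density of $\Pi+\sigma$ is
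$$Z^{x,v}=\frac{q^2}N\sum_\lambda Z(\lambda),$$
where $\lambda$ ranges over the links from $x$ to the relevant adjacent frame with velocity in that cell. It depends only on points of frames $s\ne t$ within $\delta K^2$ of $x+(s-t)v$. We call this region the *tube*.

Let $b$ be the quantity (1) with $Z^{x,v}$ in place of $Z$. The function $\phi(z)=z\min(z/N,1)$ satisfies
$$\phi\Big(a\sum_{i\le n}z_i\Big)\le\max(1,a)^2\,n^2\sum_{i\le n}\phi(z_i).$$
Here $a=q^2/N\le4\pi/\alpha$, and the number $n$ of links is Poisson with mean at most $\alpha/\pi$. Conditioning on the adjacent frame yields
$$b\le\Lambda^C\beta.\tag{7}$$

With $g=\mathbf 1\{Z^{x,v}\le N\}$, define $H=\widehat{gZ^{x,v}}$ and $G_\tau=\widehat{g(\cdot+\sigma)}$. Separate their constant terms by writing $H=p+H^+$ and $G_\tau=G_\tau^0+G_\tau^+$. Then $0\le G^0_\tau\le1$ and $\mathbb EG^0_\tau=p\ge1-b$. By (P4), $p$ depends only on $t$.

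**Proposition 2 (Exchange identity)** *For every nonempty set $\mathcal V$ of cells, with expectations over $\tau\sim\nu_{x,v}$,*
$$\partial_x=\eta\nabla_x+\frac{1-\eta}{p|\mathcal V|}\sum_{v\in\mathcal V}\Big(\mathbb E[G_\tau^0\nabla_\tau]+\underbrace{\mathbb E[\nabla_\tau G_\tau^+]}_{\rm A}+\underbrace{\mathbb EG_\tau^+-H^+}_{\rm B}-\underbrace{\partial_xH^+}_{\rm C}\Big).\tag{8}$$
*Uniformly in $x$ and $v$, the kernels of order $n\ge1$ satisfy*
$$\mathbb E\,n!\|G_{\tau,n}\|_2^2\le b,\qquad n!\|H_n\|_2^2\le\min(Nb,\ \Lambda^{Cn}).\tag{9}$$

*Proof* — Multiplying (6) by $z_x$ gives
$$(1+\partial_x)(p+H^+)=\mathbb E[(1+\nabla_\tau)(G^0_\tau+G^+_\tau)].$$
The parenthesis in (8) thus equals $p\,\partial_x$ for each $v$. Since $\nabla_x=\partial_x$ for a spurious point, (8) follows.

The bounds $b$ and $Nb$ follow from (5), applied to $1-g(\cdot+\sigma)$ and to $gZ^{x,v}$.

For the last bound, generate $\sigma$ outward from $x$. Each point has conditional density at most $4\pi/\alpha$ with respect to $m$. As $Z^{x,v}$ increases with the configuration, the Mecke formula gives
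$$n!\,|H_n(y_1,\dots,y_n)|\le2^n\,\mathbb EZ^{x,v}(\Pi+y_1+\dots+y_n)\le2^n(1+4\pi/\alpha)^n .$$
Finally, the tube has $m$-measure at most $\alpha K^5$. □

### 3.4 The transfer inequality

**Proposition 3 (Transfer from noise to crowds)** *Assume $\beta\le\Lambda^{-C_1}$. Let $g$ be bounded and depend only on the points within $\delta K^2$ of a line. Then for all $F\in\mathcal P$,*
$$\big|\mathbb E(\widehat gF)(Y)\big|\le\Lambda^C\big(\mathbb Eg(\Pi)^2\big)^{1/2}\,\|F\| .$$

With $\Pi$ in place of $Y$, this would be the Cauchy–Schwarz inequality.

*Proof* — **Step 1: expansion.** Consider one term of $\widehat g$. Its variables form *group* 0. They are *open*, meaning that each carries an operator $\partial$. As long as an open variable remains, substitute (8) for the oldest one, say $x$, breaking ties by index. There are four outcomes.

- **(0)** We take $\eta\nabla_x$ together with the term containing $G_\tau^0$. Then $x$ is *closed*: it now carries the difference operator of an object.
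- **(A)** The variable $x$ is closed by $\nabla_\tau$, and a new group appears.
- **(B)** The variable $x$ is *erased*: it is still integrated, but carries no operator. A new group appears.
- **(C)** The variable $x$ stays open, and a new group appears.

In the last three cases, we split the term according to the frame $t_i$ of $x$ and the order $n_i\ge1$ of the new kernel. The $n_i$ variables of this kernel form group $i$. It has *kind* A, B or C, has a cell $v_i$, and is a *child* of the group of $x$. Its variables are open, with one exception.

- **(S)** A group of kind B and size 1 is closed at once as a spurious point, using $\partial_y=\nabla_y$.

The number of difference operators never decreases. It increases with every new group, except in case (S), where an open operator is replaced by a closed one. Terms with more than $D$ differences vanish and are discarded. Each surviving term therefore has $j\le2D$ new groups and results from at most $3D$ substitutions. The expansion is finite and exact.

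**Step 2: choice of $\mathcal V$.** Let the *axis* $a_0$ of group 0 be the line in the statement. Define
$$a_i(s)=a_{\mathrm{parent}(i)}(t_i)+(s-t_i)v_i,\qquad\rho=(2D+1)\delta K^2 .$$
Let $R_i$ be the $\rho$-neighborhood of $a_i$ in the frames $s\ne t_i$, or in all frames if $i=0$. By induction on the depth, the variables of group $i$ lie in $R_i$. These regions depend on cells and frames, but not on the positions of the variables.

At each substitution, let $\mathcal V$ consist of the cells for which the new region would be disjoint from all earlier ones. Multiplication by a nonzero integer preserves the uniform law on $\mathbb T$, and each point of a cell is within $\delta$ of its center. Hence, for $w\in\mathbb T$ and $s\ne t$,
$$q^{-2}\,\#\{v:\ |(s-t)v-w|\le2\rho\}\le9\pi\rho^2\le\Lambda^C/N.\tag{10}$$
The excluded proportion of cells is thus at most $(2D+1)K\cdot9\pi\rho^2$. For large $C_1$, both this number and $b$ are at most $1/(10D)$. Replacing every factor $1/(p|\mathcal V|)$ by $q^{-2}$ then costs at most $(1-\frac1{10D})^{-6D}\le2$ in total.

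**Step 3: live groups.** Call a new group *live* if it has kind A or contains a closed variable, and *dead* otherwise. Let $j_A$ count the groups of kind A, and $j_L$ the other live groups. We claim that
$$j\le4(j_A+j_L).\tag{11}$$
All variables of a dead group are erased, and each has produced a child of kind B. In the forest of new groups, the leaves are therefore live. Dead groups of size at least 2 are branching vertices, so there are at most as many of them as leaves. The kind B child of a dead group of size 1 is either live, by (S), or of size at least 2. Hence dead groups of size 1 are at most as numerous as all other new groups. This proves (11). Note also that at most $j$ variables are erased in all.

*Mark* every variable closed by (A). In each of the $j_L$ groups, mark one closed variable if none is marked yet. This makes $r\le j$ marks. All unmarked closed variables were closed by (0).

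Split the term according to the frames of the marked variables. A term is now specified by its group sizes, kinds, parent variables and the frames just fixed. So there are at most $\Lambda^{C(j+1)}$ terms with $j$ new groups.

**Step 4: the kernel of a term.** Applied to $F$ and averaged over $Y$, a term has the form in (4). By Step 2 and $G_\tau^0\le1$, its kernel satisfies
$$|h|\le2q^{-2j}\sum_{\mathbf v}h_{\mathbf v},\qquad\mathbf v=(v_1,\dots,v_j).$$
Here $h_{\mathbf v}=0$ unless the regions are disjoint. If they are, $h_{\mathbf v}$ is obtained by multiplying the absolute values of the group kernels, integrating the erased variables, and lifting each closed variable to an object. The lifts are as follows.

- For (0), $f(x)$ becomes $Jf(\xi)=\sum_{x\in\xi}f(x)$. By (P1), if $f$ is supported in $R=\bigcup R_i$,
$$\|Jf\|_{L^2(\mu)}^2\le(1+\mathrm{area}\,R)\|f\|^2_{L^2(m)}\le(1+1/D)\|f\|^2_{L^2(m)}.$$
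- For (S), $f$ becomes $f/\eta$ on spurious points. The squared norm is multiplied by $1/\eta$.
- For (A), $f(x,\tau)$ becomes $q^2f(\tau_{t_i},\tau)$ on the trajectories whose velocity at $t_i$ lies in $v_i$. The squared norm is at most $q^2\int\mathbb E_{\nu_{x,v_i}}f^2\,dm(x)$.

Let $\boldsymbol\xi$ denote the marked objects. We claim that
$$\int[h_{\mathbf v}(\boldsymbol\xi,\cdot)]^2\,d\mu^r(\boldsymbol\xi)\le\Lambda^{C(j+1)}\,\mathbb Eg(\Pi)^2\;(q^2b)^{j_A}(Nb)^{j_L}.\tag{12}$$
The tensor power of $J$ commutes with symmetrization of the unmarked variables. Before lifting, variables from different groups lie in disjoint regions. In the formula $[f]^2=\sum_\varpi\langle f,f\circ\varpi\rangle$, only permutations $\varpi$ preserving the groups contribute. Symmetrization thus costs at most $\prod_in_i!$.

By Cauchy–Schwarz, each erased variable costs at most $m(R)\le\Lambda^C$. We can now integrate the squared kernels from the last group to the first, using (9). Including its factor $n_i!$, a group contributes at most:

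- $b$, if it has kind A;
- $4Nb$, if it is another live group;
- $\Lambda^{Cn_i}$, if it is dead;
- $\mathbb Eg(\Pi)^2$, if it is group 0.

The sizes of the dead groups sum to at most $j$. Together with the costs of the lifts, this proves (12).

**Step 5: averaging over velocities.** Fix $\boldsymbol\xi$, and choose $v_1,v_2,\dots$ in order so that $h_{\mathbf v}(\boldsymbol\xi,\cdot)$ does not vanish. The cell of a group of kind A is determined by a marked trajectory. For any other live group, the point of a marked object in a specified frame $s\ne t_i$ must lie in $R_i$. By (10), the proportion of suitable $\mathbf v$ is at most
$$q^{-2j_A}(\Lambda^C/N)^{j_L}.$$
Applying Cauchy–Schwarz to the average over $\mathbf v$ gains this factor, which cancels the powers of $q^2$ and $N$ in (12).

Since Sym is an orthogonal projection, $[h]^2\le D^r\int[h(\boldsymbol\xi,\cdot)]^2d\mu^r$. With (11), we conclude that
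$$[h]^2\le\Lambda^{C(j+1)}\,b^{j/4}\,\mathbb Eg(\Pi)^2 .$$
Summing (4) over all terms bounds $|\mathbb E(\widehat gF)(Y)|$ by
$$\big(\mathbb Eg(\Pi)^2\big)^{1/2}\|F\|\sum_{j\ge0}\Lambda^{C(j+1)}b^{j/8}.$$
By (7), the series is at most $2\Lambda^C$ when $C_1$ is large enough. □

### 3.5 Lower bounds

*Proof of Theorem 1* — Fix a link $\lambda$. Let $\sigma$ be the rest of an independent trajectory through it, and let $g=\mathbf 1\{Z(\lambda)\le N\}$. By (6),
$$\mathbb Ez_\sigma=\widehat{gZ}+\mathbb E_\sigma\big[\widehat{(1-g)(\cdot+\sigma)}\;z_\sigma\big].$$
Apply Proposition 3 to $F_\lambda$ in the first term, and to $z_\sigma F_\lambda\in\mathcal P$, for each $\sigma$, in the second. By (1) and Cauchy–Schwarz in $\sigma$,
$$\big(\mathbb EF_\lambda(Y+\sigma)\big)^2\le\Lambda^C\beta\,\big(N\,\mathbb EF_\lambda(Y)^2+\mathbb EF_\lambda(Y+\sigma)^2\big).\tag{13}$$

Let $d\lambda$ be the uniform law on links. The Mecke formula gives
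$$\mathbb E\sum_{\lambda\text{ true}}F_\lambda=(1-\eta)N\int\mathbb EF_\lambda(Y+\sigma)\,d\lambda .$$
Keeping only the true links and the pairs of spurious points, it also gives
$$\mathbb E\sum_\lambda F_\lambda^2\ge\int\Big((1-\eta)N\,\mathbb EF_\lambda(Y+\sigma)^2+\eta^2N^2\,\mathbb EF_\lambda(Y)^2\Big)d\lambda .$$
Integrating (13) and using Jensen's inequality yields $Q(F)\le\Lambda^C\beta/\eta^2$. Since $1/\eta\le\Lambda$, the theorem follows. □

*Proof of Theorem 2(a)* — Apply (2) with $u=\lfloor N^{1/300}\rfloor$ to both factors of $Z$. If $K\le u$, this gives $\beta\le N^{-1/2}+2/u$. Since $\Lambda=O(N^{3c_0})$, Theorem 1 gives the result for small enough $c_0$. □

### 3.6 Algorithm

We replace the minimum in the recursion of Primet and Moisan by a sum:
$$Z_0=1,\qquad Z_n(x,y)=\frac1\alpha\sum_{w:\ |w-2y+x|\le\delta}Z_{n-1}(y,w).$$
The rule is to *accept $\lambda$ when $Z_\ell(\lambda)\ge1$*. It takes $O(N^3\ell)$ operations on average, and involves no competition between trajectories. From now on, constants may depend on $\alpha$.

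*Proof of Theorem 2(b)* — By Proposition 1, we can choose $\ell\ge\log N$ with $\ell=O(\log N)$ and $\mathbb E_0\sqrt{Z_\ell}\le1/N$. Both $\mathbb P_0(Z_\ell\ge1)$ and $\mathbb P_1(Z_\ell<1)$ are then at most $1/N$.

The rule reads a region $R$ made of $\ell$ discs of radius $\delta\ell^2$, with total area $\alpha\ell^5/N$. By (P1), trajectories meeting $R$ more than once put on average at most $\alpha^2\ell^{10}/N$ points there. The other objects induce a Poisson process on $R$, whose intensity falls short of $m$ by at most the same total mass. So $Y\cap R$ is within $O(\ell^{10}/N)$ of pure noise in total variation.

For a false link, the two objects carrying its endpoints meet $R$ with probability $O(\ell^5/N)$. By the Mecke formula, the recall is $1-O(\ell^{10}/N)$, and $O(N\ell^{10})$ false links are accepted on average. This proves the first claim.

For the second, we use Chebyshev polynomials as in the extension theorem of Sherstov (2020). Let $M=\ell^{20}$, $L=\ell^{22}$ and
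$$\psi(k)=\frac{T_M(1-2(k-1)/L)}{T_M(1+2/L)} .$$
Then $\psi(0)=1$, and $|\psi(k)|\le2e^{-\ell^9}$ for $1\le k\le L$. For $k>L$, we have $|\psi(k)|\le(4k/L)^M\le e^{4k/\ell^2}$.

Put $n=|Y\cap R|$. Let $F_\lambda$ be the sum of $\psi(n-|S|)$ over the sets $S\subset Y\cap R$ of size at most $\ell^7$ on which the rule accepts. Expanding $\psi$ in binomial coefficients shows that its degree is at most $\ell^7+M$. The sum has at most $(n+1)^{\ell^7}$ terms. For large $\ell$, it is therefore within $e^{-\ell^8}$ of the rule when $n\le\ell^7$, and at most $e^{n/(4\ell)}$ in absolute value otherwise.

For true and false links alike, $n/\ell$ is dominated by 2 plus a Poisson variable of mean $\alpha\ell^5$. Hence $\mathbb P(n\ge k)\le e^{-k/\ell}$ for $k\ge\ell^7$. The mean squared difference between $F_\lambda$ and the rule is thus $o(N^{-3})$, which changes the quality by a factor $1+o(1)$. □

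## 4 Unrestricted association, and comparison

### 4.1 Tracking above the critical density

We now check that the data contain the information that low-degree trackers miss. The first two steps of the proof follow the area argument of coding theory (Méasson et al, 2008).

**Proposition 4 (Unrestricted tracking)** *In the setting of Theorem 2, suppose that $\eta\to\eta_0$ and $\alpha<e\,\eta_0^{\eta_0/(1-\eta_0)}$, with $0^0=1$. Then some randomized rule has precision and recall bounded away from zero. So is the quality of the score given by its selection probabilities.*

*Proof* — Constants may depend on $\alpha$ and $\eta_0$. We work in a window of $\ell=\lceil C_2\log N\rceil$ frames, numbered from 1. By (P1), its law does not depend on its position.

**Step 1: the crowd is far from noise.** Keep each point independently with probability $\kappa\in(1/2,1)$. Let $I$ be the relative entropy of the thinned crowd with respect to thinned noise.

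The likelihood ratio is a sum over all ways of grouping the points into objects. Keeping only the true grouping gives
$$I\ge(1-\eta)N(\kappa\ell-1)+\kappa N\ell\,\eta\log\eta+(1-\eta)N\,\mathbb E\log\frac{(1-\kappa)^{\ell-|S|}p_S(\tau_S)}{N^{|S|}} .$$
Here $S$ is the set of frames kept on a typical trajectory, and $p_S$ is the density of its positions there.

Suppose that the last pair of consecutive kept frames before $t$ ends at $t-d$. By (P2), the conditional entropy of $\tau_t$ is at most $\log(\pi\delta^2d^4)$. We have $\mathbb P(d>k)\le(1-\kappa^2)^{k/2}$. On average, $O(1)$ frames have no such pair, and their conditional entropy is at most 0. By the chain rule,
$$\frac I{N\ell}\ge(1-\eta)(1-\log\alpha)+\eta\log\eta-o_{\kappa\to1}(1)-O\Big(\frac{\log N}\ell\Big).$$
By the assumption on $\alpha$, we can fix $\kappa$ and $C_2$ so that $I\ge cN\ell$.

**Step 2: a point is predictable.** Let $Y'$ consist of the frames before $t$, thinned with probability $\kappa$, and of frame $t$, thinned with probability $u\le\kappa$. Let $\mathcal L>0$ be its likelihood ratio with respect to noise thinned in the same way. For $x$ in frame $t$, put $r_x=z_x\mathcal L/\mathcal L$.

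The martingale property gives $d\mathcal L/du=-\int\partial_x\mathcal L\,dm(x)$, where the integral is over frame $t$. Therefore
$$\frac d{du}\,\mathbb E\log\mathcal L(Y')=\int\mathbb E[r_x\log r_x-r_x+1]\,dm(x).$$
Integrating in $u$ and summing in $t$ gives $I$. So for some $(t,u)$ the integrand, which does not depend on $x$, is at least $c$. By the Mecke formula, $r_x$ is the likelihood ratio for adding to $Y'$ the thinned past of an object through $x$.

We need a simple bound. Suppose that the past $\tau^-=(\tau_1,\dots,\tau_{t-1})$ of a trajectory has density $w$ with respect to its usual law. Then adding its thinned version changes the law of $Y'$ by a $\chi^2$-divergence of at most
$$\frac{\sup w}{(1-\eta)(1-\kappa)N}.\tag{14}$$
Indeed, the trajectories not kept in frame $t$ form a Poisson process of mass $N'\ge(1-\eta)(1-\kappa)N$. Adding one more has likelihood ratio $\sum w/N'$, whose variance is at most $\sup w/N'$. Passing to $Y'$ can only reduce the divergence.

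For a trajectory through $x$, we have $\sup w\le N/\alpha$, so $\mathbb E(r_x-1)^2\le C$. If $t\le2$, then $w=1$ and the integrand is $O(1/N)$, so we must have $t\ge3$. Since $r\log r-r+1\le2|r-1|^{3/2}$, Cauchy–Schwarz gives $\mathbb E|r_x-1|\ge c$.

Let $\Phi_x(Y)$ be the probability, over the thinning of a configuration $Y$, that $r_x>1$. For $x$ uniform and $\tau$ an independent trajectory through $x$, we have shown that
$$\mathbb E\,\Phi_x(Y+\tau^-)-\mathbb E\,\Phi_x(Y)\ge c_1>0.\tag{15}$$

**Step 3: the prediction uses recent points.** Let $k$ be a large constant. If $t\ge k+2$, let $\tau'$ agree with $\tau$ up to frame $t-k$ and continue with fresh accelerations. By (P3) and (14), the left side of (15) for $\tau'$ is at most $C/k$, which we make smaller than $c_1/2$.

The pasts of $\tau$ and $\tau'$ differ only in their last $k$ points. Hence, for $\gamma=\tau$ or $\gamma=\tau'$,
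$$\mathbb E\,\big|\Phi_x(Y+\gamma^-)-\Phi_x(Y+\gamma^--W)\big|\ge c_1/4,\tag{16}$$
where $W$ consists of the last $k$ points of $\gamma^-$. If $t\le k+1$, (16) follows directly from (15), with $\gamma=\tau$ and $W=\tau^-$.

In all cases, $\gamma^-$ has its usual law. Given $\gamma^-$, the point $x$ has density at most $1/(\pi\delta^2)$, and lies within $2\delta k^2$ of every admissible next position. So (16) still holds, with a smaller constant, when $\gamma\sim\nu$ and $x$ is uniform within $2\delta k^2$ of $\gamma_t$.

**Step 4: finding these points.** For a fixed configuration, expand $\mathbf 1\{r_x>1\}$ in the orthonormal product basis of the thinning variables. The coefficients $a_x(A)$ are indexed by sets $A$ of points, and $\sum_Aa_x(A)^2\le1$. Deleting $W$ amounts to setting its variables to zero. The squared difference in (16) is therefore at most
$$C\sum_{\emptyset\ne A\subset W}a_x(A)^2 .$$

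For each detection $y$ in frame $t$, draw $x$ uniformly within $2\delta k^2$ of $y$. Compute the coefficients on the data without $y$. Draw a nonempty set $A$ with probability $a_x(A)^2$, giving up otherwise, and pick a point $y'\in A$. If $y$ lies on a trajectory $\gamma$, then with probability at least $c$ we have $y'=\gamma_{t-d}$ for some $1\le d\le k$.

In that case, (P2) shows that $y-\gamma_{t-1}$ is within $\delta k$ of one of the $d^2$ solutions $v\in\mathbb T$ of $dv=y-y'$. Choose a solution at random. Link $y$ to a random detection of frame $t-1$ within $\delta k$ of $y-v$, giving up if a step is impossible.

When the earlier choices are right, the competing detections lie within $2\delta k$ of $\gamma_{t-1}$. The number of other points there is Poisson with mean $4\alpha k^2$. It exceeds a large constant with probability less than half that of the earlier choices being right. Thus a true link is selected with probability bounded away from zero.

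At most one link is selected per detection, so precision and recall are bounded below. The selection probabilities satisfy $\mathbb E\sum F_\lambda^2\le N$, so their quality is bounded below too. Finally, place the window so that $t-1$ and $t$ are the prescribed frames. □

### 4.2 Comparison

Table 1 gathers the results when the proportion of spurious points vanishes.

| Density | Low-degree trackers | Unrestricted trackers |
|---|---|---|
| $\alpha<\alpha_*$ | $Q\ge c(\log N)^{-10}$ at polylogarithmic degree | $Q\ge c$ |
| $\alpha_*<\alpha<e$ | $Q\le N^{-c_0}$ up to degree $N^{c_0}$ | $Q\ge c$ |

**Table 1** Attainable quality in the setting of Theorem 2, with $\eta\to0$.

The second range contains the interval $(\pi^2/6,e)$. A gap also remains for every fixed $\eta\le1/4$, since $e\cdot4^{-1/3}>\pi^2/6$.

If accelerations scale as the inverse square of the frame rate, then $\alpha$ scales as its inverse fourth power. In this model, low-degree trackers therefore fail below $(6/\pi^2)^{1/4}\approx0.88$ times the a-contrario critical frame rate. When $\eta\to0$, unrestricted trackers succeed above $e^{-1/4}\approx0.78$ times that rate.

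## 5 Conclusion

In the model studied here, with few spurious points, joint association can track strictly denser scenes than single-trajectory detection in noise. Low-degree polynomials cannot realize this gain. Their threshold is already reached by a counting version of the a-contrario recursion. This offers an explanation for the good performance of one-at-a-time extraction observed by Primet and Moisan, although their finite experiments lie outside our hypotheses.

Several questions remain. The lower bound uses a small proportion of spurious points, and does not cover $\eta=0$. It assumes periodic images, unknown uniform initial velocities and no holes. Below $\alpha_*$, we proved only inverse polylogarithmic precision for the efficient rule. Finally, the value of $\alpha_*$ within $[1,\pi^2/6]$ is not determined.
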